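# How Many Rankings Can an Obfuscated Dataset Preserve? The Privacy-Utility Tradeoff for Gaussian-Weighted Rank Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A released dataset is often ranked in many ways, each using its own weights on the attributes. This work determines the privacy cost of preserving many such rankings, optimized over all obfuscation mechanisms. The dataset has $n$ rows of $m$ IID finite-alphabet entries, with $n\to\infty$ and $\log n=o(m)$. The weights of the $r$ rank functions are independent Gaussian perturbations of arbitrary bounded vectors. A computationally unbounded attacker fingerprints a victim at $q$ random positions, with $q\to\infty$ and $q=O(\log n)$. A sharp threshold is established at $r\log n=mH(X)$. Below it, all $r$ rankings can be preserved exactly with vanishing leakage per query. Above it, every mechanism that preserves them reveals almost every entry of the dataset. If a vanishing Kendall distortion $\delta$ is allowed, $\log n$ is replaced by $\log\min\{n,1/\delta\}$. More generally, for real-valued releases and away from the threshold, the region of achievable leakage and $\ell_1$ distortion is given by a single-letter formula. A test-channel $P_{Y|X}$ can be made to preserve about $mH(X|Y)/\log n$ rankings exactly at no asymptotic cost, and time sharing between such channels and full disclosure is optimal. Finally, for centered weights, $r/m\to\infty$ and $qI(X;F)\le\log n$, single-letter mechanisms with time sharing are shown to be optimal at every fixed Kendall distortion.

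## I. Introduction

Removing names from a dataset does not make its members anonymous. An attacker who observes a few attributes of a victim can search the release for the row that matches them [2]–[4]. Noise weakens this *fingerprinting attack*, but it also disturbs the orderings of the rows on which search and recommendation rely.

Shariatnasab, Shirani and Iyengar [1] formulated this conflict information-theoretically. They measure privacy by the leakage per query about the victim's row index, and utility by the Kendall distance between the degree rankings before and after obfuscation. They evaluate the tradeoff for *single-letter* mechanisms, which pass all entries through independent copies of a test-channel. They motivate this class partly by the need to keep the release close to the data in $\ell_1$ distance, and they suggest weighted-degree rank functions as an extension. Their analysis does not show which part of the tradeoff is unavoidable and which part comes from the choice of mechanism.

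We show that, for Gaussian-weighted rank functions, the answer depends on the number of rankings. An exact ranking carries about $\log n$ nats per user. A test-channel leaves about $mH(X|Y)$ nats of each row undisclosed. As long as the rankings fit within this budget, they can be added to the release without increasing the asymptotic leakage per query or $\ell_1$ distortion. A user whose budget is exceeded loses all of the protection given by the noise. The latter statement holds for every mechanism, including those that mix rows or use secret randomness.

Several lines of work are related. Dinur and Nissim [5] showed that sufficiently many accurate linear statistics allow a database to be reconstructed. All-or-nothing transitions at an entropy threshold are known for sparse regression [6], [7] and for noiseless discrete channels [8]. Our achievability proof uses the collision argument of privacy amplification [9]. It is close in spirit to symbol secrecy [10], where a syndrome is disclosed while small sets of symbols stay hidden. Our converse uses the linear-independence argument of Zyablov and Pinsker [11] for list decoding. Differentially private rankings are studied in [12], [13], and the recovery of model parameters from rankings in [14].

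These results do not give the thresholds below, because a ranking does not disclose the value of any score. The rank of one user locates that user's score only to within about $n^{-1/2}$, which accounts for half of the $\log n$ nats. The other half lies in the relative positions of users and must be extracted jointly. Moreover, the errors and side information are chosen by a mechanism that knows both the weights and the data. The main new step is a list-decoding theorem for rankings (Lemma 4). It combines the local regularity of order statistics with the lemma that gives achievability.

The contributions, under the assumptions of Section II, are as follows:

- A single-letter characterization of the leakage–distortion region over all mechanisms that preserve the rankings exactly or with vanishing distortion, together with an efficient optimal mechanism (Theorem 1).
- A sharp threshold on the number of rankings, separating vanishing leakage per query from reconstruction of the dataset (Theorem 2).
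- A proof that single-letter mechanisms with time sharing are optimal when the weights are centered and the rankings far outnumber the attributes (Theorem 3).

*Notation:* We write $[n]=\{1,\dots,n\}$. Matrices are in sans-serif, and $X_i$ is row $i$ of $\mathsf X$. Logarithms are natural, $h$ is the binary entropy function, and $\|\cdot\|$ is the Euclidean norm. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. We write $\xi=O_P(a)$ if $\xi/a$ is tight, and $\xi=o_P(a)$ if $\xi/a\to0$ in probability. Positive constants $c,C$ do not depend on $m$.

## II. Problem Formulation

**Random Dataset:** The dataset $\mathsf X\in\mathcal X^{n\times m}$ has IID entries with law $P_X$. The support $\mathcal X\subset\mathbb R$ is finite and has at least two points.

**Rank Functions:** The public weight matrix $\mathsf W\in\mathbb R^{r\times m}$ is independent of $\mathsf X$. Its rows are independent, with
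$$w_k\sim\mathcal N(a_k,\mathsf I_m/m),\qquad \|a_k\|\le C,\qquad k\in[r].$$

**Definition 1 (Weighted-Degree Rank Function).** The $k$th score of user $i$ is $\langle w_k,X_i\rangle$. The permutation $R_k:[n]\to[n]$ ranks the users by increasing $k$th score, with ties broken by index.

**Remark 1.** The means $a_k$ are arbitrary and may coincide. If each is a large constant multiple of $\mathbf 1/\sqrt m$, the rankings are small perturbations of the degree ranking of [1]. Some diversity is needed for a converse, since $r$ identical rankings reveal no more than one.

**Obfuscated Dataset:** A mechanism is any kernel $P_{\mathsf Y|\mathsf X,\mathsf W}$ with $\mathsf Y\in\mathbb R^{n\times m}$. The recipient computes rankings $\widehat R_k$ by applying Definition 1 to $\mathsf Y$.

**Privacy Objective:** The victim $U$ is uniform on $[n]$, and the query set $S$ is a uniform $q$-subset of $[m]$. They are independent of each other and of $(\mathsf X,\mathsf W,\mathsf Y)$. The fingerprint $F^q=(F_j)_{j\in S}$ is obtained by passing $(X_{Uj})_{j\in S}$ through a memoryless channel $P_{F|X}$ with finite output alphabet $\mathcal F$. We take $P_F$ to have full support. The leakage per query is
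$$\mathcal L=\tfrac1q\, I(U;F^q,S,\mathsf Y,\mathsf W).$$

**Definition 2 (Rank and Data Distortion).** As in [1], $d_{KRCC}(R,\widehat R)$ is the number of unordered pairs on which $R$ and $\widehat R$ disagree, divided by $n(n-1)$. Let
$$\Delta_R=\frac1r\sum_{k}\mathbb E\,d_{KRCC}(R_k,\widehat R_k),\qquad \Delta_X=\frac1{nm}\sum_{i,j}\mathbb E|X_{ij}-Y_{ij}|.$$

**Asymptotic Regime:** The laws $P_X$ and $P_{F|X}$ are fixed, while $n,q,r$ depend on $m$. Throughout the paper,
$$n,q\to\infty,\qquad \log n=o(m),\qquad \frac{\log n}{q}\to\lambda\in(0,\infty]. \tag{1}$$
In particular, $q=o(m)$.

**Definition 3 (Ranking Load and Achievable Region).** Let $\delta=\delta_m\ge0$ tend to zero, and put $N=\min\{n,\lceil1/\delta\rceil\}$. Exact preservation is the case $\delta=0$, $N=n$. The *ranking load* is
$$\kappa=\lim\frac{r\log N}{m}\in[0,\infty],$$
which is assumed to exist. The region $\mathcal R$ consists of the pairs $(\epsilon,D)$ for which some sequence of mechanisms satisfies $\Delta_R\le\delta$, $\limsup\mathcal L\le\epsilon$ and $\limsup\Delta_X\le D$.

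## III. Characterizing the Privacy-Utility Tradeoff

Single-letter quantities are evaluated under the Markov chain $Y\leftrightarrow X\leftrightarrow F$. Let $\mathcal P_\kappa$ consist of the identity channel and all channels $P_{Y|X}$ from $\mathcal X$ to $\mathcal X$ with $H(X|Y)\ge\kappa$.

**Theorem 1.** Assume (1) and $\kappa\ne H(X)$. Then
$$\mathcal R=\operatorname{conv}\bigcup_{P_{Y|X}\in\mathcal P_\kappa}\Big\{(\epsilon,D):\ \epsilon\ge\min\{\lambda,I(Y;F)\},\ \ D\ge\mathbb E|X-Y|\Big\}. \tag{2}$$

*Proof.* See Appendices B and D.

The mechanism behind (2) is simple. Pass $\mathsf X$ through a test-channel to obtain $\mathsf V$, whose entries have mean $\mu$. Compute the quantized ranks $J_{ik}=\lceil NR_k(i)/n\rceil$, and release
$$Y_i=V_i+\mathsf W^{\top}(\mathsf W\mathsf W^\top)^{-1}\big(J_i/N-\mathsf W(V_i-\mu\mathbf 1)\big). \tag{3}$$
This is a single-letter mechanism followed by a least-squares correction that restores the rankings. If $H(X|V)>\kappa$, the correction has no asymptotic cost in $\mathcal L$ or $\Delta_X$.

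Without a constraint on data distortion, the tradeoff reduces to a threshold.

**Theorem 2.** Assume (1).

(a) If $\kappa<H(X)$, there are mechanisms with $\mathsf Y\in\mathcal X^{n\times m}$, $\Delta_R\le\delta$ and $\mathcal L\to0$. Under these mechanisms, no estimator based on $(\mathsf Y,\mathsf W)$ recovers an expected fraction of the entries of $\mathsf X$ larger than $\max_xP_X(x)+o(1)$.

(b) If $\kappa>H(X)$, then for every sequence of mechanisms with $\Delta_R\le\delta$, some estimator based on $(\mathsf Y,\mathsf W)$ recovers an expected fraction $1-o(1)$ of the entries. Moreover, $\mathcal L\to\min\{\lambda,I(X;F)\}$, which is the leakage of the unobfuscated dataset.

*Proof.* See Appendices B and E.

When $r/m\to\infty$, protection therefore requires a nonvanishing rank distortion. The next theorem gives the exact tradeoff for centered weights. We set $\operatorname{corr}(X,Y)=0$ if $Y$ is constant.

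**Theorem 3.** Assume (1), $\lambda\ge I(X;F)$, $r/m\to\infty$, and $a_k=0$ for all $k$. The set of constant pairs $(\epsilon,\delta)$ for which some sequence of mechanisms satisfies $\limsup\mathcal L\le\epsilon$ and $\limsup\Delta_R\le\delta$ is
$$\overline{\operatorname{conv}}\bigcup_{P_{Y|X}}\Big\{(\epsilon,\delta):\ \epsilon\ge I(Y;F),\ \ \delta\ge\frac{\arccos\operatorname{corr}(X,Y)}{2\pi}\Big\}, \tag{4}$$
where the union is over test-channels with finite real output alphabets.

*Proof.* See Appendix F.

By Sheppard's formula, the arccosine term is the Gaussian orthant probability that appears in [1, Theorem 1]. In the binary symmetric case, both regions are explicit.

**Corollary 1.** Let $X$ be uniform on $\{0,1\}$, let $P_{F|X}$ be a binary symmetric channel BSC$(p)$ with $p<1/2$, and let $\lambda\ge I(X;F)$. Define $\psi(D)=\log2-h(p+(1-2p)D)$ for $D\in[0,1/2]$.

(a) If $\kappa<\log 2$ and $D_\kappa=h^{-1}(\kappa)\in[0,1/2)$, the least leakage at data distortion $D$ is
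$$\epsilon^*(D)=\begin{cases}\big(1-\frac D{D_\kappa}\big)\psi(0)+\frac D{D_\kappa}\psi(D_\kappa),&0\le D<D_\kappa,\\[2pt] \psi(D),&D_\kappa\le D\le\frac12.\end{cases}$$

(b) The union in (4) may be restricted to binary symmetric channels. Hence (4) is the convex hull of the limiting single-letter region of [1].

*Proof.* (a) Consider a channel with $H(X|Y)\ge\kappa$ and error probability $D'\le1/2$. Fano's inequality gives $D'\ge D_\kappa$ and $I(Y;F)\ge\psi(D')$, and BSC$(D')$ attains the latter bound. Channels with $D'>1/2$ are dominated by BSC$(1/2)$. Since $\psi$ is convex and decreasing, (2) gives the formula.

(b) Rescale $X$ to $\pm1$. Then $I(Y;F)=\mathbb E\,\varphi\big((1-2p)^2\,\mathbb E[X|Y]^2\big)$, where $\varphi(t)=\sum_{j\ge1}t^j/(2j(2j-1))$ is convex and increasing. Also $\operatorname{corr}(X,Y)^2\le\mathbb E\big[\mathbb E[X|Y]^2\big]$. Jensen's inequality gives $I(Y;F)\ge\varphi((1-2p)^2\operatorname{corr}(X,Y)^2)$, with equality for a BSC. ∎

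## IV. Numerical Illustrations

We evaluate Corollary 1 for $p=0.1$. Information is measured in bits in this section.

### A. Effect of the Ranking Load

The table lists $\epsilon^*(D)$, with the last row given by Theorem 2.

| Load $\kappa$ | $D=0$ | $D=0.1$ | $D=0.2$ | $D=0.3$ | $D=0.5$ |
|---|---|---|---|---|---|
| $0$ | 0.531 | 0.320 | 0.173 | 0.075 | 0 |
| $0.722$ | 0.531 | 0.352 | 0.173 | 0.075 | 0 |
| $0.881$ | 0.531 | 0.379 | 0.227 | 0.075 | 0 |
| $>1$ | 0.531 | 0.531 | 0.531 | 0.531 | 0.531 |

For scale, with $m=10^4$ attributes and $n=2^{20}$ users, the asymptotic threshold $m/\log_2n$ corresponds to 500 exact rankings.

### B. Gain from Time Sharing

In the setting of Theorem 3, BSC$(0.1)$ has rank distortion $0.102$ and leakage $0.320$. Time sharing between the identity channel and BSC$(0.3)$ achieves the same rank distortion with leakage $0.278$. Thus the convex hull strictly improves on the BSC curve.

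## V. Conclusion

For Gaussian-weighted rank functions, the privacy cost of accurate rankings is governed by the load $r\log N/m$. We characterized the leakage–distortion region over all mechanisms at every noncritical load, and located the threshold at which the rankings reveal the data. For centered weights and $r/m\to\infty$, we showed that single-letter mechanisms are optimal up to time sharing. The results do not cover the critical load $\kappa=H(X)$, fixed rank distortion with $r=\Theta(m)$, or adaptively chosen queries. Our attacks sample from a posterior distribution, and we do not know whether efficient attacks reach the same threshold.

## Appendix A: Preliminary Lemmas

Translating all entries of $\mathsf X$ and $\mathsf Y$ by the same constant changes neither the rankings nor the objectives. We therefore assume $\mathbb EX=0$, and write $\sigma^2=\mathbb EX^2$ and $B=\max_{x\in\mathcal X}|x|$. Every score then has second moment $\sigma^2\mathbb E\|w_k\|^2\le C$.

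In all $O_P$ statements, **the index $k$ is uniform on $[r]$ and independent of everything else.**

The first lemma says that an economical description of the scores reveals almost nothing about a small random set of entries.

**Lemma 1.** Let $(Z_j,V_j)_{j\in[m]}$ be IID pairs with a fixed law on a finite alphabet, independent of $\mathsf W$, with $Z_j\sim P_X$. Let $K\to\infty$ and $(r\log K)/m\to\kappa'<H(Z_1|V_1)$. Suppose that a discrete variable $E$ satisfies:

(i) $I(Z;E|V,\mathsf W)\le r\log K+o(m)$;

(ii) some function $\hat s(E,\mathsf W)\in\mathbb R^r$ has $\langle w_k,Z\rangle-\hat s_k=O_P(1/K)$.

If $S$ is an independent uniform subset of $[m]$ of size $s$, with $1\le s=o(m)$, then $I(Z_S;E|V,\mathsf W,S)=o(s)$.

*Proof.* Note that $r=o(m)$. Let $Q_k=\lfloor K\langle w_k,Z\rangle\rfloor$. Let $p_k$ be the probability that the error in (ii) exceeds $(\log K)/K$, so that the average of the $p_k$ tends to zero. Conditionally on this event, $Q_k$ has second moment at most $CK^2/p_k$, and hence entropy at most $\log(CK/\sqrt{p_k})$. Therefore
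$$H(Q|E,\mathsf W)\le\sum_k\Big[\log2+\log(2\log K+3)+p_k\log\frac{CK}{\sqrt{p_k}}\Big]=o(m). \tag{5}$$

Let $p_*$ be the least positive value of $P_{Z_1|V_1}$. Choose $\beta,\gamma\in(0,1/2)$ with
$$(1-\beta)H(Z_1|V_1)-h(\gamma)-\gamma\log(|\mathcal X|/p_*)>\kappa'.$$
Fix $T\subset[m]$ of size $\lfloor\beta m\rfloor$. Let $Z'$ be a conditionally independent copy of $Z$ given $(Z_T,V)$, independent of $\mathsf W$, and let $Q'$ be its vector of quantized scores. Put $P_c=P(Q'=Q|Z,V,\mathsf W)$, so that $H(Q|Z_T,V,\mathsf W)=\mathbb E[-\log P_c]$.

The values of $Z'$ within Hamming distance $\gamma m$ of $Z$ contribute to $P_c$ at most
$$e^{mh(\gamma)}(|\mathcal X|/p_*)^{\gamma m}\prod_{j\notin T}P_{Z_1|V_1}(Z_j|V_j).$$
By the law of large numbers, this is at most $K^{-r}$ w.h.p.

For fixed vectors $z,z'$ at larger Hamming distance, the variables $\langle w_k,z-z'\rangle$ are independent Gaussians with variance at least $c\gamma$. So the remaining contribution has mean at most $(C/K)^r$, and is at most $m(C/K)^r$ w.h.p. Since $-\log P_c\ge0$ always,
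$$H(Q|Z_T,V,\mathsf W)\ge r\log K-o(m), \tag{6}$$
uniformly in $T$.

Now $Q$ is a function of $(Z,\mathsf W)$. By (i), (5) and (6),
$$I(Z_T;E|V,\mathsf W)\le I(Z;E|V,\mathsf W)-I(Q;E|Z_T,V,\mathsf W)\le o(m).$$
Finally,
$$\tfrac1sI(Z_S;E|V,\mathsf W,S)=H(Z_1|V_1)-\tfrac1sH(Z_S|E,V,\mathsf W,S)$$
is nondecreasing in $s$ by Han's inequality [15, Section 17.6]. It is $o(1)$ at $s=\lfloor\beta m\rfloor$, and hence at all smaller $s$. ∎

Let $g_k(t)$ be the $t$th smallest of the scores $\langle w_k,X_i\rangle$, $i\in[n]$.

**Lemma 2.** Let $K\to\infty$ with $K\le n$, and let $T=R_k(U)$. If a random variable $T'\in[n]$ satisfies $T'-T=O_P(n/K)$, then $g_k(T')-g_k(T)=O_P(1/K)$.

*Proof.* Fix a small $\theta>0$. Choose an integer $s=O(n/K)$ such that $P(|T'-T|>s)\le\theta$. For $\theta n\le t\le(1-\theta)n$, at least $\theta n$ scores have absolute value at least $|g_k(t)|$. Hence $\mathbb E|g_k(t)|\le C/\sqrt\theta$. By telescoping, for large $m$,
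$$\sum_{2\theta n\le t\le(1-2\theta)n}\mathbb E\big[g_k(t+s)-g_k(t-s)\big]\le Cs/\sqrt\theta.$$
The rank $T$ is uniform on $[n]$ and independent of $(\mathsf X,\mathsf W,k)$. It lies in the range of summation with probability $1-4\theta-o(1)$. Markov's inequality completes the proof. ∎

## Appendix B: Achievability in Theorems 1 and 2

For every mechanism,
$$q\mathcal L=I(U;F^q|S,\mathsf Y,\mathsf W)\le\min\{\log n,\ I(F^q;U,\mathsf Y,\mathsf W|S)\}. \tag{7}$$
By data processing, $\limsup\mathcal L\le\min\{\lambda,I(X;F)\}$. Thus $\mathsf Y=\mathsf X$ achieves the point of (2) given by the identity channel.

Now let $P_{V|X}$ satisfy $H(X|V)>\kappa$, so that $r=o(m)$. Use (3) if $\mathsf W\mathsf W^\top\succeq\mathsf I/4$, and release $\mathsf X$ otherwise.

The first case holds w.h.p. Indeed, on an $(m-r)$-dimensional subspace orthogonal to all the $a_k$, the matrix $\sqrt m\,\mathsf W$ is standard Gaussian. Its least singular value there is $(1-o(1))\sqrt m$ w.h.p. [16, Section 7.3]. The leakage conditional on any value of $\mathsf W$ is at most $\log|\mathcal F|$, so the exceptional case contributes $o(1)$ to $\mathcal L$.

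*Rank distortion.* We have $\mathsf WY_i=J_i/N+\mu\mathsf W\mathbf 1$. So only users with the same label $J_{ik}$ can be misordered. If $N=n$, there are no such pairs. Otherwise, each label is shared by at most $\lceil n/N\rceil$ users, and
$$d_{KRCC}(R_k,\widehat R_k)\le\frac{\lceil n/N\rceil-1}{2(n-1)}\le\frac1{2N}\le\delta.$$

*Data distortion.* We have $\mathbb E\|J_i/N-\mathsf W(V_i-\mu\mathbf 1)\|^2\le Cr$. Hence $\Delta_X\le\mathbb E|X-V|+C\sqrt{r/m}$.

*Leakage.* Apply Lemma 1 to $(X_U,V_U)$, with $K=N$ and $E=(U,\mathsf X_{-U},\mathsf V_{-U},\mathsf J)$. The subscript $-U$ means that row $U$ is deleted.

For (i), the triple $(U,\mathsf X_{-U},\mathsf V_{-U})$ is independent of $(X_U,V_U,\mathsf W)$. Given this triple and $\mathsf W$, the row $J_U\in[N]^r$ determines $\mathsf J$, because the other users fill the remaining places in a known order. This gives the bound $r\log N$.

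For (ii), let $t$ be the first rank with label $J_{Uk}$. Let $\hat s_k$ be the score in position $\min\{t,n-1\}$ among the other users. The rank of that user is within $n/N+1$ of $R_k(U)$, so Lemma 2 applies.

The release (3) is a function of $(V_U,E,\mathsf W)$. By (7) and Lemma 1,
$$q\mathcal L\le I(F^q;V_U,\mathsf W|S)+I\big((X_{Uj})_{j\in S};E\,\big|\,V_U,\mathsf W,S\big)+o(q)=qI(V;F)+o(q).$$
Also $q\mathcal L\le\log n$, so the point of (2) given by $P_{V|X}$ is achievable.

The region $\mathcal R$ is closed by a diagonal argument. It is convex, since one can choose between two mechanisms with an independent coin, and revealing the coin cannot reduce the leakage. If $H(X|V)=\kappa<H(X)$, mix the channel with a small multiple of a constant channel. Concavity of conditional entropy then gives $H(X|V)>\kappa$. This proves achievability in Theorem 1.

For Theorem 2(a), take $V$ constant and draw $\mathsf Y$ from the conditional law of $\mathsf X$ given $(\mathsf J,\mathsf W)$. Then $\mathsf Y$ has the same labels as $\mathsf X$, so $\Delta_R\le\delta$. The leakage bound above and data processing give $\mathcal L\to0$. Lemma 1 with $s=1$ gives $\frac1{nm}\sum_{i,j}I(X_{ij};\mathsf Y,\mathsf W)\to0$. The claim about estimators follows from Pinsker's inequality. ∎

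## Appendix C: Lemmas for the Converse

Fix any sequence of mechanisms. Put $\mathsf X^0=\mathsf X$, and let $\mathsf X^1,\mathsf X^2,\dots$ be independent draws from the posterior law of $\mathsf X$ given $(\mathsf Y,\mathsf W)$. The attacker can generate these draws. The matrices $\mathsf X^0,\mathsf X^1,\dots$ are exchangeable given $(\mathsf Y,\mathsf W)$, and each $(\mathsf X^\ell,\mathsf Y,\mathsf W)$ has the law of $(\mathsf X,\mathsf Y,\mathsf W)$. Write $Z^\ell=X^\ell_U$.

In Lemmas 3 and 4, we assume $\Delta_R\le\delta$ and $0<\kappa<\infty$.

### 1) Scores are determined up to a few anchors

Fix $\alpha\in(0,1)$ and let $K=\lceil N^\alpha\rceil$. Assign rank $t$ to block $\lceil Kt/n\rceil$, and let $t^\circ$ be the first rank in that block. Let $\Lambda_k\in[K]$ be the block of $\widehat R_k(U)$.

The *anchor* $A^\ell_k(j)$ is the order statistic of the $k$th scores of $\mathsf X^\ell$ at the first rank of block $j$. It is clipped to $[-N,N]$ and rounded to a multiple of $1/N$.

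**Lemma 3.** For each fixed $\ell$,
$$\langle w_k,Z^\ell\rangle=A_k^\ell(\Lambda_k)+O_P(1/K), \tag{8}$$
$$\langle w_k,Z^\ell-Z^0\rangle=A_k^\ell(\Lambda_k)-A_k^0(\Lambda_k)+O_P\big((NK)^{-1/2}\big). \tag{9}$$

*Proof.* Let $T=R_k(U)$ and $\widehat T=\widehat R_k(U)$. The difference $|T-\widehat T|$ is at most the number of misordered pairs containing $U$. Hence $\mathbb E|T-\widehat T|\le2n\delta\le4n/N$. By Lemma 2,
$$\langle w_k,Z^0\rangle=g_k(\widehat T)+O_P(1/N)=g_k(\widehat T^\circ)+O_P(1/K). \tag{10}$$
In particular, $g_k(\widehat T^\circ)=O_P(1)$, so $A^0_k(\Lambda_k)=g_k(\widehat T^\circ)+O_P(1/N)$. This proves (8) for $\ell=0$, and hence for all $\ell$.

For (9), we construct a function $\xi_k$, depending only on $w_k$ and $n$, such that
$$g_k(\widehat T)-g_k(\widehat T^\circ)=\xi_k(\widehat T)-\xi_k(\widehat T^\circ)+O_P\big((nK)^{-1/2}\big). \tag{11}$$
Equations (10) and (11) then hold for every $\mathsf X^\ell$ with the same $\xi_k$ and $\widehat T$. Subtracting gives (9).

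Add independent $\mathcal N(0,n^{-4})$ noise to each score, and denote the new order statistics by $\tilde g(t)$. They differ from $g_k(t)$ by $O_P(1/n)$, uniformly in $t$. Given $w_k$, let $f$ and $G$ be the density and distribution function of a noisy score. Let $\phi$ be the characteristic function of a noiseless score. For independent rows $X_1,X_2$,
$$\mathbb E|\phi(s)|^2=\mathbb E\,e^{\mathrm is\langle w_k,X_1-X_2\rangle}\le\mathbb E\,e^{-s^2\|X_1-X_2\|^2/(2m)}\le e^{-c\min\{s^2,m\}}.$$
Fourier inversion and $\log n=o(m)$ give
$$\mathbb E\|f'\|_\infty\le\int|s|\,\mathbb E|\phi(s)|\,e^{-s^2/(2n^4)}\,ds\le C+Cn^4e^{-cm}\le C.$$

The rank $\widehat T$ is uniform and independent of $k$, the weights and the noisy scores. So $\tilde g(\widehat T)$ has density $f$ given $w_k$. For any $a,\theta>0$, it follows that
$$P\big(f(\tilde g(\widehat T))<\theta\big)\le C/a^2+2a\theta.$$
Thus the event $\{f(\tilde g(\widehat T))\ge\theta,\ \|f'\|_\infty\le1/\theta\}$ has probability arbitrarily close to one when $\theta$ is small, uniformly in $m$.

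Let $\Gamma=G^{-1}$ and $u_t=G(\tilde g(t))$. On this event, $f\ge\theta/2$ within distance $\theta^2/2$ of $\tilde g(\widehat T)$. Consequently $|\Gamma'|\le2/\theta$ and $|\Gamma''|\le8/\theta^4$ within distance $\theta^3/4$ of $u_{\widehat T}$.

The $u_t$ are uniform order statistics. Write $u_t=\frac t{n+1}+b_t$. The variance formula for beta variables gives $\mathbb Eb_t^2\le1/n$ and $\mathbb E(b_t-b_{t^\circ})^2\le1/(nK)$. So, for $t=\widehat T$, the four points $u_t$, $u_{t^\circ}$, $\frac t{n+1}$ and $\frac{t^\circ}{n+1}$ lie in the above neighborhood w.h.p. Put $\xi_k(t)=\Gamma(\frac t{n+1})$. The derivative bounds give
$$\big|\tilde g(t)-\tilde g(t^\circ)-\xi_k(t)+\xi_k(t^\circ)\big|\le\frac2\theta|b_t-b_{t^\circ}|+\frac8{\theta^4}\cdot\frac{|b_{t^\circ}|}K=O_P\big((nK)^{-1/2}\big).$$
This proves (11). ∎

### 2) List decoding from rankings

Call a sequence of vectors in $\mathbb R^m$ *$\gamma$-independent* if each is at distance at least $\gamma\sqrt m$ from the span of its predecessors. Define
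$$\kappa_0=\min\{\kappa,H(X)\},\qquad\kappa_1=(\kappa+\kappa_0)/2.$$

**Lemma 4.** Fix $d\ge1$ and $\gamma>0$. Let $\mathcal A\subset(\mathcal X^m)^{d+1}$ be a deterministic set with $|\mathcal A|\le e^{m(a+o(1))}$. For $(z^0,\dots,z^d)\in\mathcal A$, put $v^0=z^0$ and $v^\ell=z^\ell-z^0$ for $\ell\ge1$. Suppose that one of the following holds:

(A) $v^1,\dots,v^d$ are $\gamma$-independent for every member of $\mathcal A$, and $a<d\kappa_1$;

(B) $v^0,\dots,v^d$ are $\gamma$-independent for every member of $\mathcal A$, and $a<\kappa_0+d\kappa_1$.

Then $P((Z^0,\dots,Z^d)\in\mathcal A)\to0$.

*Proof.* Let $\mathcal I=\{1,\dots,d\}$ in case (A), and $\mathcal I=\{0,\dots,d\}$ in case (B). Define the tolerances $\rho_0=(\log N)/K$ and $\rho_\ell=(\log N)/\sqrt{NK}$ for $\ell\ge1$. Then $\frac rm\log\frac1{\rho_\ell}$ tends to $\alpha\kappa$ for $\ell=0$, and to $(1+\alpha)\kappa/2$ otherwise. Choose $\alpha<\kappa_0/\kappa$ so close to $\kappa_0/\kappa$ that
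$$\bar\kappa:=\lim\frac rm\sum_{\ell\in\mathcal I}\log\frac1{\rho_\ell}>a.$$
Then fix an integer $t$ with $(t-1)\bar\kappa>ta$. Let $A$ collect all anchors of $\mathsf X^0,\dots,\mathsf X^d$, and put $\Omega=(\mathsf W,A,\Lambda)$.

*Step 1: each $Z^\ell$ remains spread out given $\Omega$.* The rows of $\mathsf X^\ell$ are independent given $\mathsf W$, and $U$ is independent of $(\mathsf X^\ell,A,\mathsf W)$. Therefore
$$I(Z^\ell;A|\mathsf W)\le\frac1n\sum_iI(X^\ell_i;A|\mathsf W)\le\frac{H(A)}n\le\frac{CrK\log N}{n}=o(m).$$
Also $H(\Lambda)\le r\log K$. Together with (8), this verifies the hypotheses of Lemma 1 for $Z^\ell$, with $V$ constant, $E=(A,\Lambda)$ and $\kappa'=\alpha\kappa<H(X)$.

Apply that lemma with $s=2$, and use Pinsker's inequality. Since distinct entries of $Z^\ell$ are independent and centered, the matrix $\mathsf M_\ell=\mathbb E[Z^\ell(Z^\ell)^\top|\Omega]$ satisfies
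$$\mathbb E\|\mathsf M_\ell\|_F^2=o(m^2). \tag{12}$$

*Step 2: failure of the lemma forces many near-collisions.* Suppose that $P((Z^0,\dots,Z^d)\in\mathcal A)\ge p>0$ along a subsequence. Call a tuple *consistent* with $\Omega$ if it belongs to $\mathcal A$ and, for all but $\eta_mr$ indices $k$, each $\langle w_k,v^\ell\rangle$ with $\ell\in\mathcal I$ is within $\rho_\ell$ of the anchor expression in (8) or (9). By Lemma 3, we can choose $\eta_m\to0$ so that $(Z^0,\dots,Z^d)$ is consistent with probability at least $p-o(1)$.

Draw $t$ conditionally independent copies $(Z^0_s,\dots,Z_s^d)$, $s\in[t]$, given $\Omega$. By Jensen's inequality, all are consistent with probability at least $p^t-o(1)$. For $s\ne s'$, (12) gives
$$\mathbb E\langle Z_s^\ell,Z_{s'}^{\ell'}\rangle^2=\mathbb E\operatorname{tr}(\mathsf M_\ell\mathsf M_{\ell'})=o(m^2).$$
So the Gram matrix of the vectors $v_s^\ell/\sqrt m$, for $\ell\in\mathcal I$ and $s\in[t]$, is block diagonal up to $o_P(1)$. For tuples in $\mathcal A$, each diagonal block has bounded entries and determinant at least $\gamma^{2|\mathcal I|}$. Its least eigenvalue is therefore at least a positive constant, say $2\gamma'$.

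Consequently, with probability at least $p^t-o(1)$, the matrix $\mathsf W$ admits $t$ members of $\mathcal A$ whose Gram matrix is at least $\gamma'\mathsf I$ and for which
$$|\langle w_k,v_s^\ell-v_1^\ell\rangle|\le2\rho_\ell\qquad(\ell\in\mathcal I,\ 2\le s\le t) \tag{13}$$
holds for all but $t\eta_mr$ indices $k$.

*Step 3: such near-collisions are unlikely.* Fix $t$ members of $\mathcal A$ whose Gram matrix is at least $\gamma'\mathsf I$. For each $k$, the inner products in (13) form a Gaussian vector with covariance at least $\gamma'\mathsf I$. Its density is bounded, whatever its mean. So (13) has probability at most $C\prod_{\ell\in\mathcal I}\rho_\ell^{t-1}$, independently over $k$.

Take a union bound over the members and the exceptional indices. Since $r=o(m)$, the event in Step 2 has probability at most
$$|\mathcal A|^t\,2^r\Big(C\prod_{\ell\in\mathcal I}\rho_\ell^{t-1}\Big)^{(1-t\eta_m)r}\le\exp\big(m(ta-(t-1)\bar\kappa+o(1))\big)\to0.$$
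This contradicts Step 2. ∎

### 3) From correlation to identification

The next two lemmas use only (1).

**Lemma 5.** Let $\chi$ be a fixed vector-valued function on $\mathcal X$ with $\mathbb E\chi(X)=0$, and let $u_i=(\chi(X_{ij}))_{j\in[m]}$. Fix $\eta,C_1>0$. There is a constant $C$ such that, w.h.p., every vector $y$ with $\|y\|^2\le C_1m$ satisfies $\langle u_i,y\rangle>\eta m$ for at most $C$ indices $i$.

*Proof.* By Hoeffding's inequality and $\log n=o(m)$, w.h.p. $\max_{i\ne i'}|\langle u_i,u_{i'}\rangle|=o(m)$. Suppose that $\nu$ indices satisfy the inequality. Summing their vectors and applying Cauchy–Schwarz gives $\nu^2\eta^2m^2\le C_1m\,(C\nu m+\nu^2o(m))$. This bounds $\nu$. ∎

**Lemma 6.** Let $\mathsf V$ be an $n\times m$ matrix over a fixed finite alphabet, generated from $(\mathsf Y,\mathsf W)$ and independent randomness. Let $\hat I_i$ be the value of $I(V;F)$ when $(X,V)$ follows the joint type of $(X_i,V_i)$ and $F$ is drawn through $P_{F|X}$. Then
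$$\mathcal L\ge\mathbb E\min\{\lambda,\hat I_U\}-o(1).$$

*Proof.* Fix $\eta>0$. Choose a finite set $\Pi$ of strictly positive channels $\pi(f|v)$ such that every channel is bounded entrywise by $e^\eta\pi$ for some $\pi\in\Pi$.

Given $(\mathsf X,\mathsf V,U)$, choose such a $\pi$ for the channel $P_{F|V}$ induced by the joint type of row $U$. Under this type, the mean of $\log(\pi(F|V)/P_F(F))$ is at least $\hat I_U-\eta$. Let $\theta$ be the largest multiple of $\eta$ not exceeding $\hat I_U-2\eta$. The pair $(\pi,\theta)$ takes boundedly many values. Define the list
$$\mathcal C=\Big\{i:\ \prod_{j\in S}\frac{\pi(F_j|V_{ij})}{P_F(F_j)}\ge e^{q\theta}\Big\}.$$
For $i=U$, the logarithm of the product has conditional mean at least $q(\theta+\eta)$ and conditional variance $O(q)$. Hence $U\in\mathcal C$ w.h.p.

To bound the list size, put $\zeta_\pi(x,v)=\sum_fP_{F|X}(f|x)\pi(f|v)/P_F(f)$. Then $\sum_xP_X(x)\zeta_\pi(x,v)=1$ for every $v$. Call $i$ a *rival* of $u$ if
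$$\frac1m\sum_j\zeta_\pi(X_{uj},V_{ij})>1+\eta\quad\text{for some }\pi\in\Pi.$$
Apply Lemma 5 with $\chi(x)=(\mathbb 1_{x=x'}-P_X(x'))_{x'}$ and $y=(\zeta_\pi(x',V_{ij}))_{j,x'}$. It shows that, w.h.p., each $i$ is a rival of boundedly many $u$. Since $U$ is uniform and independent of the matrices, it has $O_P(1)$ rivals.

Suppose that $i$ is not a rival of $U$. Given $(\mathsf X,\mathsf V,U)$, the mean of the product defining $\mathcal C$ is
$$\mathbb E_S\prod_{j\in S}\zeta_\pi(X_{Uj},V_{ij})\le(1+\eta)^q,$$
by Maclaurin's inequality. So $i\in\mathcal C$ with conditional probability at most $e^{q(\eta-\theta)}$. By Markov's inequality, the event
$$\mathcal E=\big\{U\in\mathcal C,\ \ |\mathcal C|\le e^{\eta q}(1+ne^{q(\eta-\theta)})\big\}$$
holds w.h.p.

Revealing $(\pi,\theta,\mathbb 1_{\mathcal E})$ costs $O(1)$ nats, so
$$H(U|F^q,S,\mathsf V)\le O(1)+\mathbb E[\mathbb 1_{\mathcal E}\log|\mathcal C|]+P(\mathcal E^c)\log n.$$
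By data processing,
$$\mathcal L\ge\tfrac1q\,\mathbb E\big[\mathbb 1_{\mathcal E}\log(n/|\mathcal C|)\big]-o(1)\ge\mathbb E\min\{\lambda,\hat I_U\}-5\eta-o(1).$$
Let $\eta\to0$. ∎

## Appendix D: Converse of Theorem 1

If $\kappa=\infty$, keep only the $\lceil2mH(X)/\log N\rceil$ rankings with least expected distortion, and treat the other weights as private randomness of the mechanism. This cannot increase $\Delta_R$ or $\mathcal L$. So, here and in Appendix E, we may assume $\kappa<\infty$.

Let $\mathcal R^*$ be the right side of (2). It is closed, convex, and closed under increasing either coordinate. Note that $\mathcal P_{\kappa_1}=\mathcal P_\kappa$: either $\kappa_1=\kappa$, or both numbers exceed $H(X)$.

Let $V_{ij}\in\mathcal X$ be a posterior median of $X_{ij}$ given $(\mathsf Y,\mathsf W)$. Put $\hat D=\frac1m\sum_j|X_{Uj}-V_{Uj}|$. Medians minimize absolute error, so $\mathbb E\hat D\le\Delta_X$.

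Fix $\eta>0$. Call $Z^\ell$ *low* if the empirical conditional entropy $\hat H(Z^\ell|V_U)$ is at most $\kappa_1-\eta$. We claim that, for a sufficiently large constant $M$,
$$P\big(Z^0\text{ is low, and }\|Z^\ell-Z^0\|>\eta\sqrt m\text{ for all }\ell\in[M]\big)\le\eta+o(1). \tag{14}$$
If $\kappa_1<\eta$, no row is low and the claim is trivial. Otherwise, choose $d$ with
$$a:=\log|\mathcal X|+(d+1)(\kappa_1-\eta)<d\kappa_1.$$
Let $\mathcal A$ be the set of tuples $(z^0,\dots,z^d)$ with two properties:

- the differences $z^1-z^0,\dots,z^d-z^0$ are $(\eta/3)$-independent;
- for some $v\in\mathcal X^m$, we have $\hat H(z^\ell|v)\le\kappa_1-\eta$ for all $\ell$.

The method of types gives $|\mathcal A|\le e^{m(a+o(1))}$. By Lemma 4(A) and exchangeability, for fixed $M$, w.h.p. no $d+1$ of the vectors $Z^0,\dots,Z^M$ form a member of $\mathcal A$.

Fix an integer $L>(1+6B/\eta)^d$. Any $L$ points of $\mathcal X^m$ at mutual distances greater than $\eta\sqrt m$ contain $d+1$ points with $(\eta/3)$-independent differences. To see this, select such points greedily. If the selection stops early, all $L$ points lie within $\eta\sqrt m/3$ of an affine space of dimension less than $d$. Their projections are $\eta\sqrt m/3$ apart and lie in a ball of radius $B\sqrt m$. This contradicts the volume bound for packings.

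Thus, w.h.p., fewer than $L$ of the vectors $Z^0,\dots,Z^M$ are both low and farther than $\eta\sqrt m$ from all the others. By exchangeability, the probability in (14) is at most $L/(M+1)+o(1)$. Taking $M\ge L/\eta$ proves the claim.

Apply Lemma 6 to the matrix with entries $(V_{ij},X^1_{ij},\dots,X^M_{ij})$, and consider the random point
$$\Xi=\big(\min\{\lambda,\hat I_U\},\hat D\big)\in[0,\log|\mathcal F|]\times[0,2B].$$
With probability at least $1-\eta-o(1)$, the type of $X_U$ is within $\eta$ of $P_X$ and one of the following holds.

- *$Z^0$ is not low.* By compactness, the joint type of $(X_U,V_U)$ is close to $P_XP_{V|X}$ for some $P_{V|X}\in\mathcal P_{\kappa_1}$. Also, $\hat I_U$ is at least the mutual information obtained from $V_U$ alone.
- *Some $Z^\ell$, $\ell\in[M]$, is within $\eta\sqrt m$ of $X_U$.* Then the two rows differ in an $O(\eta^2)$ fraction of positions. By continuity, $\hat I_U$ is at least a number close to $I(X;F)$, which is the value for the identity channel.

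In either case, $\operatorname{dist}(\Xi,\mathcal R^*)\le\omega(\eta)$, where $\omega$ depends on neither $m$ nor $M$ and tends to zero with $\eta$. Distance to a convex set is convex, so
$$\operatorname{dist}(\mathbb E\,\Xi,\mathcal R^*)\le\omega(\eta)+O(\eta)+o(1).$$
Finally, $(\mathcal L,\Delta_X)\ge\mathbb E\,\Xi-o(1)$ coordinatewise. Letting $m\to\infty$ and then $\eta\to0$ gives $\mathcal R\subseteq\mathcal R^*$. ∎

## Appendix E: Proof of Theorem 2(b)

Here $\kappa_0=H(X)<\kappa_1$. Let $\mathcal T$ be the set of rows whose type is within $m^{-1/3}$ of $P_X$. Then $|\mathcal T|=e^{m(H(X)+o(1))}$, and $Z^0,Z^1\in\mathcal T$ w.h.p. For large $m$, every member of $\mathcal T$ has norm at least $\sigma\sqrt m/2$.

Fix $\eta>0$ and a small $\gamma\in(0,\sigma/2)$. Split the pairs $(z^0,z^1)\in\mathcal T^2$ with $\|z^1-z^0\|\ge\eta\sqrt m$ into two classes.

In the first class, $z^1$ is at distance at least $\gamma\sqrt m$ from the span of $z^0$. Then $z^0$ and $z^1-z^0$ are $\gamma$-independent. Since $2H(X)<\kappa_0+\kappa_1$, Lemma 4(B) shows that this class has vanishing probability.

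In the second class, $z^1$ is within $\gamma\sqrt m$ of $\theta z^0$ for some $|\theta|\le2B/\sigma$. Given $z^0$, it therefore lies in one of boundedly many balls of radius $2\gamma\sqrt m$. Two points of $\mathcal X^m$ in such a ball differ in at most $C\gamma^2m$ positions, where $C$ depends only on $\mathcal X$. The class thus has size at most
$$\exp\big(m[H(X)+h(C\gamma^2)+C\gamma^2\log|\mathcal X|+o(1)]\big).$$
For small $\gamma$, the exponent is below $\kappa_1$. Lemma 4(A), with $d=1$ and independence parameter $\eta$, shows that this class also has vanishing probability.

Hence $\|Z^1-Z^0\|=o_P(\sqrt m)$. Since $U$ is uniform, the posterior draw $\mathsf X^1$ agrees with $\mathsf X$ in an expected fraction $1-o(1)$ of the entries. Lemma 6 with $\mathsf V=\mathsf X^1$ gives $\liminf\mathcal L\ge\min\{\lambda,I(X;F)\}$. The reverse inequality follows from (7). ∎

## Appendix F: Proof of Theorem 3

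Let $(U,U')$ be a uniform pair of distinct users. Let $e$ be the unit vector along $Y_U-Y_{U'}$, with $e=0$ if these rows coincide. W.h.p. $X_U\ne X_{U'}$, and we put
$$\varrho=\frac{\langle X_U-X_{U'},e\rangle}{\|X_U-X_{U'}\|},$$
with $\varrho=0$ otherwise. When $X_U\ne X_{U'}$, an independent isotropic Gaussian weight vector misorders this pair with probability $(\arccos\varrho)/\pi$.

*Achievability.* For a single-letter mechanism, $\mathsf W$ is independent of $(\mathsf X,\mathsf Y)$, and $\varrho\to\operatorname{corr}(X,Y)$ in probability. So $\Delta_R\to\arccos\operatorname{corr}(X,Y)/(2\pi)$. Also $\mathcal L\le I(Y;F)$ by (7). Time sharing and a diagonal argument give (4).

*Converse.* The sets $\{w:\langle w,u\rangle>0>\langle w,v\rangle\}$, for $u,v\in\mathbb R^m$, form a class of VC dimension $O(m)$. By the VC inequality [16, Section 8.3], their frequencies among $w_1,\dots,w_r$ approximate their probabilities uniformly, with expected error $O(\sqrt{m/r})$. Therefore, even though $\mathsf Y$ may depend on $\mathsf W$,
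$$\Delta_R\ge\frac{\mathbb E\arccos\varrho}{2\pi}-o(1). \tag{15}$$

Fix $\eta>0$ and an integer $M\ge B^2/\eta^2$. For each user $i$, process the posterior rows $X_i^1,\dots,X_i^M$ in order. Let $\nu^\ell_i$ be the component of $X_i^\ell$ orthogonal to the rows retained so far. Retain $X^\ell_i$ if $\|\nu^\ell_i\|\ge\eta\sqrt m$. The residuals of retained rows are orthogonal, so
$$\sum_{\ell=1}^M\langle\nu_i^\ell,e\rangle^2\le B^2m+M\eta^2m\le2M\eta^2m.$$
Hence, for some deterministic $\ell\in[M]$,
$$\mathbb E\big[\langle\nu^\ell_U,e\rangle^2+\langle\nu^\ell_{U'},e\rangle^2\big]\le4\eta^2m. \tag{16}$$

Let $\mu_i$ be the projection of the true row $X_i$ onto the span of the retained rows among $X_i^1,\dots,X_i^{\ell-1}$. The vector $e$ is a function of $(\mathsf Y,U,U')$. By exchangeability, (16) therefore holds with $X_i-\mu_i$ in place of $\nu^\ell_i$.

The retained rows are $\eta$-independent, so $\mu_i$ is a combination of them with coefficients bounded independently of $m$. Lemma 5, with $\chi(x)=x$, gives $\langle X^s_U,X^{s'}_{U'}\rangle=o_P(m)$ for all $s,s'\in[M]$. Hence $\langle\mu_U,\mu_{U'}\rangle=o_P(m)$. Also, $\|X_U-X_{U'}\|^2=(2\sigma^2+o_P(1))m$. By (16) and Markov's inequality, outside an event of probability $\eta$,
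$$\varrho\le\sqrt{\bar a}+\frac{2\sqrt\eta}{\sigma}+o_P(1),\qquad\text{where }\ \bar a=\frac{\|\mu_U\|^2+\|\mu_{U'}\|^2}{2\sigma^2m}. \tag{17}$$

We now turn the two rows into a test-channel. Given the matrices and $(U,U')$, choose $i\in\{U,U'\}$ with a fair coin and choose a uniform column $j$. Put $X=X_{ij}$, and let $V$ consist of the coin and $(X^1_{ij},\dots,X^M_{ij})$. Let $\hat I_i$ be as in Lemma 6 for the matrix with entries $(X^1_{ij},\dots,X^M_{ij})$.

Each $\mu_i$ is a projection onto a subspace of functions of $V$, and both row types tend to $P_X$. So this empirical law satisfies
$$\mathbb E\big[\mathbb E[X|V]^2\big]\ge\sigma^2\bar a,\qquad I(V;F)=\tfrac12(\hat I_U+\hat I_{U'})+o_P(1).$$
Both left sides are uniformly continuous in the joint law. Replacing the marginal of $X$ by $P_X$, while keeping $P_{V|X}$, changes them by $o_P(1)$. The test-channel $Y=\mathbb E[X|V]$ then has
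$$\operatorname{corr}(X,Y)\ge\sqrt{\bar a}-o_P(1),\qquad I(Y;F)\le\tfrac12(\hat I_U+\hat I_{U'})+o_P(1).$$

By (17), with probability at least $1-\eta-o(1)$, the bounded random point
$$\Big(\tfrac12(\hat I_U+\hat I_{U'}),\ \frac{\arccos\varrho}{2\pi}\Big)$$
is within $\omega(\eta)$ of the set (4), where $\omega(\eta)\to0$ as $\eta\to0$. By convexity, its mean is within $\omega(\eta)+O(\eta)+o(1)$ of that set.

Since $\hat I_U\le I(X;F)+o_P(1)$ and $\lambda\ge I(X;F)$, Lemma 6 gives $\mathcal L\ge\mathbb E\hat I_U-o(1)$. Together with (15), this shows that $(\mathcal L,\Delta_R)$ dominates the mean of the random point up to $o(1)$. Letting $m\to\infty$ and then $\eta\to0$ completes the proof. ∎
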